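# A Short Proof of the Convergence Rate of the Unified Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unified accelerated gradient method (AGM) of Kim & Yang (2023) has one convergence bound for both convex and strongly convex objective functions. The original proof expands an energy function with hyperbolic coefficients and checks three inequalities between those coefficients. We prove the same bound, with the same constant and hypotheses, from a one-step inequality and two differences of squares. The one-step inequality shows that the ordinary strongly convex energy contracts up to a term that telescopes. The differences of squares appear when the hyperbolic functions are written as geometric sums. No coefficient recursion is solved and no product is estimated.

## 1. Introduction

The problem of interest is

$$\min_{x\in\mathbb{R}^n} f(x),$$

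where $f$ has an $L$-Lipschitz gradient, is $\mu$-strongly convex for some $\mu\ge0$, and attains its minimum at a point $x^*$. We fix a stepsize $0<s\le 1/L$.

**Nesterov acceleration.** The accelerated gradient method (Nesterov, 1983; 2018) has two familiar versions. AGM-C converges at the rate $O(1/k^2)$ on convex functions. AGM-SC converges at the rate $O((1-\sqrt{\mu s})^k)$ on strongly convex functions, a guarantee that degenerates as $\mu\to0$. Kim & Yang (2023) connected the two by an algorithm with explicit coefficients, the *unified AGM*. Their main algorithmic result, Theorem 4.2, is a closed-form bound that implies both rates. That theorem is the subject of this paper.

**Source of the difficulty.** The usual one-step inequality for a strongly convex function gives different weights to the old and new squared distances to $x^*$. One must then match these weights through a nonlinear recursion, estimate their accumulated product, or compare them from step to step. Our proof rests on the following observation:

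*The two weights become equal once $\frac{\mu}{2}$ times the squared distance is counted as part of the objective gap.*

After this regrouping, the argument ends with a telescoping sum, as it does for a merely convex function.

### 1.1. Contributions

- We put the one-step analysis in a telescoping form (Lemma 3.2), which assumes no relation between successive momentum coefficients.
- We express the unified AGM through the geometric sums $1+\rho+\dots+\rho^{k-1}$, where $\rho=1-\sqrt{\mu s}$. Everything needed about its coefficients then follows from two one-line identities, valid for $\mu=0$ and $\mu>0$ alike.
- We deduce the theorem of Kim & Yang at full strength (Theorem 3.1). Appendix A contains the whole argument and uses none of their lemmas.

### 1.2. Related Work

Nesterov (2018, Section 2.2) treated all $\mu\ge0$ together using estimate sequences and recursively defined coefficients. Chambolle & Pock (2016), Calatroni & Chambolle (2019), and Ahn & Sra (2020) gave energy proofs for such recursive schemes. Liu (2025) gave concise but separate proofs for the convex and strongly convex methods. He & Fang (2026) analyzed general families of coefficients that pass from one regime to the other. Section 3.4 compares these arguments with ours.

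Several of our ingredients are known. The telescoping argument for $\mu=0$ is that of Tseng (2008). The quantity $G_k$ below is the standard energy for AGM-SC (see Wilson et al., 2021). Averaging $z_k$ with $y_k$ and applying convexity of the squared norm is a known device (see Lin et al., 2015). The intermediate estimate (9) is the smooth case of Calatroni & Chambolle (2019, Equation 4.7), which follows Chambolle & Pock (2016). The quantity that finally telescopes is, up to a constant factor, the energy of Kim & Yang (2023, Equation 86). Our contribution is the shorter route to its monotonicity, through the regrouping (6) and the identities (10) and (11).

## 2. Preliminaries

Let $q=\mu s$, so that $0\le q\le1$. The unified AGM divides by $1-q$ and is defined only for $q<1$, which we assume throughout.

### 2.1. Smoothness and Strong Convexity

We use two facts about $f$. For all $u,y\in\mathbb{R}^n$,

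$$f(y-s\nabla f(y))\le f(y)-\frac s2\|\nabla f(y)\|^2, \tag{1}$$

$$f(y)\le f(u)+\langle\nabla f(y),y-u\rangle-\frac\mu2\|y-u\|^2. \tag{2}$$

Inequality (2) is the definition of $\mu$-strong convexity. Inequality (1) follows from $s\le1/L$ and the standard bound $f(u)\le f(y)+\langle\nabla f(y),u-y\rangle+\frac L2\|u-y\|^2$ (Nesterov, 2018, Lemma 1.2.3).

### 2.2. Hyperbolic Functions as Geometric Sums

Kim & Yang use the functions $\operatorname{cothc}t=t\coth t$, $\operatorname{tanhc}t=1/\operatorname{cothc}t$, and $\operatorname{cschc}t=t/\sinh t$, each equal to $1$ at $t=0$. They set $\iota=-\log(1-\sqrt q)/\sqrt q$, with $\iota=1$ when $q=0$. We instead work with

$$\rho=1-\sqrt q\in(0,1],\qquad [k]=1+\rho+\dots+\rho^{k-1},\qquad [0]=0.$$

These sums satisfy

$$\sqrt q\,[k]=1-\rho^k,\qquad [k+1]=1+\rho[k]=[k]+\rho^k. \tag{3}$$

For $k\ge1$, the two notations are related by

$$\frac{2}{\iota k}\operatorname{cothc}\Big(\frac{\iota\sqrt q}{2}k\Big)=\frac{1+\rho^k}{[k]},\qquad \frac{2}{\iota k}\operatorname{cschc}\Big(\frac{\iota\sqrt q}{2}k\Big)=\frac{2\rho^{k/2}}{[k]}. \tag{4}$$

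Indeed, if $q>0$, the left sides are $\sqrt q\coth t$ and $\sqrt q/\sinh t$, where $e^{-2t}=\rho^k$. If $q=0$, all four expressions equal $2/k$.

## 3. Unified Algorithm and Its Convergence Rate

This section states the theorem and the inequality behind it, and then compares the proof with earlier ones.

### 3.1. Algorithm: Unified AGM

Algorithm 1 is that of Kim & Yang (2023). We have only given the name $a_k$ to its coefficient, so their factor $\frac{\iota s(k+1)}{2}\operatorname{tanhc}\big(\frac{k+1}{2}\iota\sqrt q\big)$ in the last update appears as $s/a_k$.

> **Algorithm 1** Unified AGM
>
> **Input:** $x_0\in\mathbb{R}^n$ and stepsize $s$. Set $z_0=x_0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\quad a_k=\frac{2}{\iota(k+1)}\operatorname{cothc}\big(\frac{k+1}{2}\iota\sqrt q\big)=\frac{1+\rho^{k+1}}{[k+1]}$
>
> $\quad y_k=x_k+\frac{a_k-q}{1-q}(z_k-x_k)$
>
> $\quad x_{k+1}=y_k-s\nabla f(y_k)$
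>
> $\quad z_{k+1}=z_k+\frac{s}{a_k}\big(\mu y_k-\mu z_k-\nabla f(y_k)\big)$
>
> **end for**

**Theorem 3.1** (Kim & Yang, 2023, Theorem 4.2). *For $\mu\ge0$, $s\le1/L$, and every $k\ge1$, Algorithm 1 satisfies*

$$\begin{aligned}
f(x_k)-f(x^*)&\le\frac{2}{\iota^2sk^2}\operatorname{cschc}^2\Big(\frac{\iota\sqrt{\mu s}}{2}k\Big)\|x_0-x^*\|^2\\
&\le\frac2s\min\Big\{\frac1{k^2},\,(1-\sqrt{\mu s})^k\Big\}\|x_0-x^*\|^2.
\end{aligned} \tag{5}$$

Appendix A.2 proves this theorem. The second line makes explicit the $O(\cdot)$ estimate in the original statement.

### 3.2. Proposed Inequality: Unified One-Step Bound

Define the nonnegative quantities

$$D_k=\frac12\|z_k-x^*\|^2,\qquad G_k=f(x_k)-f(x^*)+\mu D_k.$$

**Lemma 3.2.** *Perform step $k$ of Algorithm 1 with an arbitrary positive coefficient $a_k\ge q$. If $a_k\le1$ or $x_k=z_k$, then*

$$G_{k+1}\le(1-a_k)\,G_k+\frac{a_k^2-q}{s}\,(D_k-D_{k+1}). \tag{6}$$

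Appendix A.1 proves this lemma. The alternative $x_k=z_k$ covers the first iteration, where $a_0=1+\rho>1$.

### 3.3. Limit Cases of Unified One-Step Bound

The classical results can be read off from (6). They are not needed for Theorem 3.1.

**AGM-C.** When $\mu=0$, we have $[k]=k$ and $a_k=2/(k+1)$. Then $G_k$ is the objective gap, and (6) is the usual recursion for convex functions.

**AGM-SC.** When $\mu>0$, the coefficient $a_k$ tends to $\sqrt q$, and the constant choice $a_k=\sqrt q$ gives AGM-SC. The last term of (6) then vanishes, leaving $G_{k+1}\le(1-\sqrt q)G_k$.

### 3.4. Comparison with Existing Proofs

**The original proof.** Kim & Yang (2023, Appendices D.5 and D.5.1) need three inequalities between hyperbolic functions: a range condition (84), a comparison of objective weights (85), and a comparison of distance weights (87). They expand the energy difference as a quadratic form in three vectors and match it, term by term, with a weighted sum of inequalities for $f$.

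Here the three-line chain (9) replaces the expansion and the matching. The comparison of distance weights disappears, because $D_k$ and $D_{k+1}$ have the same weight in (6). The other two conditions are both read off from the factorization (11).

**Proofs for recursive coefficients.** Nesterov (2018), Chambolle & Pock (2016), and Ahn & Sra (2020) impose what in our notation is $a_k^2=(1-a_k)a_{k-1}^2+qa_k$. Algorithm 1 does not satisfy this recursion, so their theorems do not give (5). They also need a second stage to extract a rate from the recursion. For example, Calatroni & Chambolle (2019, Section 4) prove two lemmas on the coefficients and then estimate a product twice, once for each rate. Our proof has no such stage.

**Proofs for general coefficients.** He & Fang (2026) cover more algorithms, including proximal ones. Their energy is weighted by a multiple of $a_k^{-2}\prod_{i\le k}(1-q/a_i)^{-1}$, up to a shift of index, so an explicit rate requires an estimate of this product. The weight dictated by (6) is simply $s/(a_k^2-q)$, and it gives exactly the constant in (5).

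## 4. Concluding Remarks

The rate of the unified AGM follows from the telescoping proof for convex functions after two substitutions: the objective gap becomes $G_k$, and the weight $k^2$ becomes $[k]^2/\rho^k$. The only additional step is one use of convexity of the squared norm. The continuous-time and higher-order results of Kim & Yang (2023) are neither used nor reproved here.

## A. Convergence Analysis of Unified AGM

### A.1. Proof of Lemma 3.2

Replace $f$ by $s\big(f(\cdot+x^*)-f(x^*)\big)$ and translate the iterates by $-x^*$. This multiplies both sides of (6) by $s$, so we may assume $x^*=0$, $f(x^*)=0$, $s=1$, and $\mu=q$. Drop the index $k$, mark the index $k+1$ by a superscript $+$, and let $g=\nabla f(y)$.

The update of $y$ reads $(1-q)y=(1-a)x+(a-q)z$. Together with the update of $z$, this gives

$$v:=y-(1-a)x=(a-q)z+qy,\qquad az^+=v-g. \tag{7}$$

By (2),

$$f(y)\le f(x)+\langle g,y-x\rangle,\qquad f(y)\le\langle g,y\rangle-\frac q2\|y\|^2.$$

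Add these with weights $1-a$ and $a$. If $a>1$, then $x=z=y$, so the first inequality is an equality and its negative weight is harmless. We obtain

$$f(y)-\langle g,v\rangle\le(1-a)f(x)-\frac{aq}{2}\|y\|^2. \tag{8}$$

By (7), $v/a$ is a convex combination of $z$ and $y$, so $\|v\|^2\le a(a-q)\|z\|^2+aq\|y\|^2$. Using (1) in the first line below, and this bound with (8) in the last,

$$\begin{aligned}
f(x^+)+\frac{a^2}{2}\|z^+\|^2
&\le f(y)-\frac12\|g\|^2+\frac12\|v-g\|^2\\
&=f(y)-\langle g,v\rangle+\frac12\|v\|^2\\
&\le(1-a)f(x)+\frac{a(a-q)}{2}\|z\|^2.
\end{aligned} \tag{9}$$

The left side is $G^++(a^2-q)D^+$, and the right side is $(1-a)G+(a^2-q)D$. This is (6). $\square$

### A.2. Proof of Theorem 3.1

Since $[k+1]\,a_k=1+\rho^{k+1}$, the relations (3) give, for every $k\ge0$,

$$[k+1]^2(a_k^2-q)=(1+\rho^{k+1})^2-(1-\rho^{k+1})^2=4\rho^{k+1}, \tag{10}$$

$$[k+1]^2(1-a_k)=([k]+\rho^k)(\rho[k]-\rho^{k+1})=\rho\big([k]^2-\rho^{2k}\big). \tag{11}$$

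By (10), $a_k>\sqrt q\ge q$. By (11), $a_k\le1$ for $k\ge1$, because $[k]\ge1\ge\rho^k$. As $x_0=z_0$, Lemma 3.2 applies at every step.

Multiply (6) by $[k+1]^2/\rho^{k+1}$, insert (10) and (11), and discard the term $-\rho^kG_k\le0$:

$$\frac{[k+1]^2}{\rho^{k+1}}\,G_{k+1}\le\frac{[k]^2}{\rho^k}\,G_k+\frac4s\,(D_k-D_{k+1}).$$

Summing, and using $[0]=0$ and $D_k\ge0$, we get for $k\ge1$

$$f(x_k)-f(x^*)\le G_k\le\frac{4\rho^k}{s[k]^2}\,D_0=\frac{2\rho^k}{s[k]^2}\,\|x_0-x^*\|^2.$$

By (4), this is the first line of (5). The second line follows from $[k]\ge1$ and the arithmetic–geometric mean inequality $[k]\ge k\rho^{(k-1)/2}$. $\square$
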